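\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cone}{\mathcal{S}}
\newcommand{\thetaML}{\theta^{\mathrm{ML}}}
\newcommand{\pML}{p^{\mathrm{ML}}}
\newcommand{\pflat}{p^{\mathrm{flat}}}
\newcommand{\pone}{p^{\mathrm{SNML1}}}
\newcommand{\ptwo}{p^{\mathrm{SNML2}}}
\newcommand{\pell}{p^{\mathrm{ell}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Reg}{Reg}

\title{A rule of succession for every exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

The ``add-one-half'' rule of Krichevsky and Trofimov \cite{KT81} has two
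virtues. It computes the Bayesian predictor for the Jeffreys prior without
any integral. And on \emph{every} sequence of length $n$, its log-loss
exceeds that of the best multinomial distribution by at most
$\frac d2\ln n+O(1)$, where $d$ is the number of parameters.

Ollivier \cite{Oll15} showed that the first virtue approximately survives
in exponential families. The average of the maximum likelihood (ML)
predictor and the sequential normalized maximum likelihood (SNML) predictor
\cite{RR08,TW00} agrees with the Jeffreys predictor up to $O(1/t^2)$ at
time $t$. This is proved when the ML estimate stays in a compact subset of
parameter space. The optimal regret bounds for SNML \cite{KG11} and for
flattened ML \cite{KGR10} in general exponential families also rely on
compactness. But compactness excludes the extreme samples for which rules of
succession were invented. Some particular families can be treated exactly
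\cite{BGHHK13}. For general exponential families, even the analysis of
Bayesian mixtures in \cite{TB24} reaches the whole parameter space only in
dimension one.

We show that the assumption is essential for these predictors. In a
five-dimensional family on a compact sample space, all of them have at least
\emph{linear} worst-case regret (Theorem~\ref{thm:fail}).

Our main result (Theorem~\ref{thm:main}) is a rule of succession that does
not need it. The rule is SNML with one change: it fits an \emph{ellipsoid}
of parameters to the data instead of a single parameter. The fit is a
concave maximization in $O(d^2)$ variables. For every exponential family
with a bounded statistic, discrete or continuous, the regret is at most
$\frac d2\ln n+O(1)$ against the whole parameter space, uniformly over all
continuations of an initial sample for which the ML estimate exists. The
$O(1)$ term is explicit. It is $O(d^2\ln(d+1))$ plus $O(d)$ times the
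logarithm of a ratio of volumes, and it involves no bound on the Fisher
information or on higher cumulants. On regular sequences, the rule agrees
with the Jeffreys predictor to first order in $1/t$. A regret bound with the
same leading term holds for unbounded statistics. In this sense, convex
optimization can replace integration over the parameter in every
exponential family.

Several ingredients have precedents. The closest is the use of a
log-determinant in place of a Bayesian integral by J\'ez\'equel, Ostrovskii
and Gaillard \cite{JOG22}. They treat portfolio selection, where the losses
are self-concordant, and obtain the optimal regret up to a constant factor.
Our objective resembles Gaussian variational inference \cite{CB13} and the
method of inscribed ellipsoids \cite{TKE88}. Predicting with a tractable
potential that satisfies a one-step inequality is the relaxation method of
\cite{RSS12}. The main work here is to prove such an inequality with the
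exact Krichevsky--Trofimov constant, uniformly over exponential families
(Proposition~\ref{prop:step}).

\paragraph{Notation and statement.}
Let $p_\theta(x)=\exp(\theta\cdot T(x)-\psi(\theta))$, for
$\theta\in\Theta\subset\R^d$, be an exponential family of densities with
respect to a measure $\nu$. Set $D:=d+1$. We identify an outcome $x$ with the
vector $(1,T(x))\in\R^D$. For a sequence $x_1,x_2,\ldots$ let
\[
S_t:=\sum_{i=1}^t x_i,\qquad
L_t:=\sup_{\theta\in\Theta}\sum_{i=1}^t\ln p_\theta(x_i),
\]
and let $\thetaML_t$ be the maximizer when it exists.

For many continuous families, every predictor has infinite worst-case regret
on the first observation. As usual \cite[Chapter~11]{Gru07}, we therefore
condition on an initial sample $x_{1:m}$. The regret of a predictor $q$ is
\begin{equation}
\Reg_{m,n}(q):=L_n-L_m-\sum_{t=m}^{n-1}\ln q(x_{t+1}|x_{1:t}).
\end{equation}
For $m=0$, with $L_0=0$, this is the ordinary regret.

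We write maximum likelihood in Poisson form \cite{Bak94}. For $u\in\R^D$ put
$\Lambda(u):=\int e^{u\cdot x}\dd\nu(x)$ and
$F(S):=\sup_u\{u\cdot S-\Lambda(u)\}$. Optimizing over the first coordinate
of $u$ gives
\begin{equation}\label{eq:F}
F(S_t)=L_t+t\ln t-t.
\end{equation}

Now replace $u$ by the ellipsoid $\{u+Av:|v|\le1\}$, with $A$ symmetric
positive definite. The largest value on it of the scalar product with $x$ is
$u\cdot x+|Ax|$. We soften the second term with the convex $C^1$ function
\[
\chi(\sigma):=
\begin{cases}
0&\text{if }\sigma\le\eps,\\
(\sigma-\eps)^2/2&\text{if }\eps\le\sigma\le1+\eps,\\
\sigma-\eps-1/2&\text{if }\sigma\ge1+\eps,
\end{cases}
\]
and we reward the volume of the ellipsoid:
\begin{equation}\label{eq:G}
\begin{split}
G_S(u,A)&:=u\cdot S-\int e^{u\cdot x+\chi(|Ax|)}\dd\nu(x)+k\ln\det A,\\
\Phi(S)&:=\sup_{u,A}G_S(u,A).
\end{split}
\end{equation}
The function $G_S$ is jointly concave in $(u,A)$. Unless stated otherwise,
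\[
k:=640D,\qquad \eps:=\frac1{10\sqrt D}.
\]
The \emph{ellipsoid predictor} is the density
\begin{equation}
\pell(y|x_{1:t}):=\frac1Z\,e^{\Phi(S_t+y)}
\end{equation}
with respect to $\nu$, where $Z$ normalizes. It depends on the past only
through $S_t$, and it does not use the horizon $n$.

The regret bound involves three volumes. With $X,X_1,\ldots,X_D$ independent
of law $p_\theta$, let
\begin{align*}
W(\theta)&:=\E\,|\det(X_1,\ldots,X_D)|,\\
W_{\max}&:=\sup\{|\det(y_1,\ldots,y_D)|:y_i\in\operatorname{supp}\nu\},\\
W^+(\theta)&:=\inf\{1/\det A:\E\,e^{|AX|}\le2\}.
\end{align*}
Up to a factor $d!$, the first two are the mean and the largest volume of a
simplex spanned by values of $T$. The third is a substitute for $W_{\max}$
when $T$ is unbounded. It is finite and locally bounded on $\Theta$.

\begin{thm}\label{thm:main}
Let $p_\theta$ be a regular exponential family of dimension $d\ge1$. Let
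$x_1,x_2,\ldots$ be any sequence, and let $m\ge1$ be such that $\thetaML_m$
exists. Then $\pell$ is well defined at all times $t\ge m$, and the
following hold.
\begin{enumerate}
\item[(i)] If $T$ is bounded, then for every $n\ge m$,
\begin{equation}\label{eq:main}
\Reg_{m,n}(\pell)\le\frac d2\ln\frac nm
+k\ln\frac{W_{\max}}{W(\thetaML_m)}+kD\ln(10kD^2).
\end{equation}
\item[(ii)] For arbitrary $T$, the same inequality holds with $W_{\max}$
replaced by $W^+(\thetaML_n)\,(\ln2n)^D$.
\item[(iii)] If $T$ is bounded and $\thetaML_t$ stays in a compact set, then
uniformly in $y$,
\begin{equation}\label{eq:jeffreys}
\pell(y|x_{1:t})=p_{\thetaML_t}(y)
\left(1+\frac{\|\partial_\theta\ln p_\theta(y)\|_F^2-d}{2t}+o(1/t)\right),
\end{equation}
where the score and its Fisher norm $\|\cdot\|_F$ are taken at $\thetaML_t$.
If the alphabet is finite, the remainder is $O(1/t^2)$.
\end{enumerate}
\end{thm}

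The right-hand side of \eqref{eq:main} does not depend on
$x_{m+1},\ldots,x_n$. The coefficient $d/2$ is optimal, because it is
already needed to compete with a closed ball of parameters
\cite{Ris96,TB24}. The main terms of \eqref{eq:jeffreys} are those found in
\cite[Theorem~1]{Oll15} for the Jeffreys predictor.

For comparison, the earlier predictors are $\pML(y):=p_{\thetaML_t}(y)$, its
flattened version
$\pflat(y)\propto\pML(y)\bigl(1+\frac1{2t}\|\partial_\theta\ln
p_\theta(y)\|_F^2\bigr)$, and the two variants of SNML,
\[
\pone(y)\propto p_{\theta^{+y}}(y),\qquad
\ptwo(y)\propto p_{\theta^{+y}}(x_{1:t})\,p_{\theta^{+y}}(y)
\propto e^{F(S_t+y)}.
\]
Here $\theta^{+y}$ is the ML estimate for the sample $(x_{1:t},y)$. The rule
of \cite{Oll15} for the Jeffreys prior is $\frac12(\pML+\pone)$.

\begin{thm}\label{thm:fail}
There are a five-dimensional exponential family on a compact sample space,
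with continuous $T$, and an observation $x_1$ for which $\thetaML_1$ exists,
with the following property. For each $q$ among $\pML$, $\pflat$, $\pone$,
$\ptwo$ and $\frac12(\pML+\pone)$,
\[
\sup_{x_{2:n}}\Reg_{1,n}(q)\ge(1-\ln2)\,n-o(n).
\]
\end{thm}

In the same family, the worst-case regret of $\pell$ is at most
$\frac52\ln n+O(1)$ by Theorem~\ref{thm:main}.

\paragraph{Regularity assumptions.}
By \emph{regular} we mean that $\Theta=\{\psi<\infty\}$ is open and nonempty,
and that $T$ is not concentrated on an affine hyperplane. Let $C$ be the
closed convex hull of the support of $\nu$ in $\R^D$. Observations are
arbitrary points of $C$. Let $\cone$ be the open cone of positive multiples
of the relative interior of $C$. We use the standard facts \cite{BN78} that
$u\mapsto u\cdot S-\Lambda(u)$ has a maximizer exactly when $S\in\cone$, that
this maximizer is unique, and that $\nabla F$ is the smooth inverse of
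$\nabla\Lambda$ on $\cone$. Since $\cone+C\subset\cone$, an ML estimate that
exists at time $m$ exists at all later times.

The initial sample may be fictitious. For instance, take $m=1$ and let $x_1$
be the mean of some $p_{\theta_0}$. Then the rule predicts from the first
real observation on. Its loss exceeds that of any $p_\theta$ by at most the
bound of Theorem~\ref{thm:main} plus $\mathrm{KL}(p_{\theta_0}\|p_\theta)$.

Like SNML, the rule requires sums or integrals over outcomes and one fit for
each candidate $y$. Computing the values $\Phi(S_t+y)$ within $\delta_t$ adds
at most $2\sum_t\delta_t$ to the regret. The numerical constants have not
been optimized. We do not claim that the lower-order terms are optimal; this
applies in particular to the term of order $\ln\ln n$ in (ii).

\paragraph{Bounding the normalization constant.}
The regret bounds follow from a one-step inequality for $\Phi$ and a
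comparison of $\Phi$ with $F$. All proofs are given at the end of the text.

We first describe the optimal ellipsoid. Put $\gamma(x):=\chi'(|x|)/|x|$. For
$\eps\le1/10$ we have
\begin{equation}\label{eq:chi}
0\le\gamma(x)\le\min(1,1/|x|),\qquad
(\sigma-1)_+\le\chi(\sigma)\le(\sigma-\eps)_+.
\end{equation}

\begin{prop}\label{prop:opt}
Let $k>0$ and $0<\eps\le1/10$. Let $S\in\cone$ have first coordinate $t$, and
let $p_\theta$ be the distribution with mean $S/t$. For all $(u,A)$,
\begin{equation}\label{eq:dual}
G_S(u,A)\le F(S)-t\,\E_\theta\,\chi(|AX|)+k\ln\det A.
\end{equation}
The supremum of $G_S$ is attained at some $(u_0,A_0)$. The measure
$\lambda:=e^{u_0\cdot x+\chi(|A_0x|)}\nu$ has total mass $t$ and finite
moments, and
\begin{equation}\label{eq:kkt}
\int x\dd\lambda=S,\qquad
\int\gamma(A_0x)\,(A_0x)(A_0x)^\top\dd\lambda=kI.
\end{equation}
\end{prop}

The next inequality is the core of the argument.

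\begin{prop}\label{prop:step}
Let $d\ge0$, $0<\eps\le1/(10\sqrt D)$ and $k\ge1280$. Assume either that
$k\ge350D$, or that $\nu$ is carried by $N$ points and $k\ge128\ln N$. Then
for every $S\in\cone$ with first coordinate $t$,
\begin{equation}\label{eq:step}
\int e^{\Phi(S+y)-\Phi(S)}\dd\nu(y)\le t+\frac D2.
\end{equation}
\end{prop}

For a multinomial family on $D$ symbols, $t+D/2$ is exactly the denominator
of the add-one-half rule. With $F$ in place of $\Phi$, the left-hand side can
exceed a constant times $t^{3/2}$. This is what happens in
Theorem~\ref{thm:fail}.

\paragraph{Comparing with maximum likelihood.}
The difference $R:=\Phi-F$ is the price of using an ellipsoid. It enters the
regret only at the two ends of the sequence.

\begin{prop}\label{prop:R}
Let $k\ge1$ and $\eps=1/(10\sqrt D)$. Let $S$, $t$, $\theta$ be as in
Proposition~\ref{prop:opt}, with $t\ge1$. Then
\begin{align}
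R(S)&\le 1+kD\ln(kD/e)-k\ln W(\theta),\label{eq:Rup}\\
R(S)&\ge-1-kD\ln(10D\ln2t)-k\ln W^+(\theta).\label{eq:Rlow2}
\end{align}
If $T$ is bounded, then also
\begin{equation}\label{eq:Rlow}
R(S)\ge-kD\ln(10D)-k\ln W_{\max}.
\end{equation}
\end{prop}

The bound \eqref{eq:Rlow} does not depend on $t$, because $\chi$ vanishes
near $0$: a small enough ellipsoid costs nothing. This is why the large
weight $k$ does not multiply $\ln n$.

On a finite alphabet no initial sample is needed. One applies the rule inside
the span of the symbols seen so far, and keeps an escape probability for the
other symbols, as in \cite{CW84}. Let $W_{\min}$ be the smallest nonzero value
of $|\det(y_1,\ldots,y_D)|$ over symbols $y_i$.

\begin{cor}\label{cor:finite}
Let $\nu$ be carried by $N$ points, with arbitrary positive weights, and take
$k=\max(1280,128\ln N)$. The ellipsoid predictor with escapes $q$, defined in
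\eqref{eq:escape} below, satisfies
\[
\Reg_{0,n}(q)\le\frac d2\ln n+k\ln\frac{W_{\max}}{W_{\min}}+kD\ln(10kD^2)
\]
for every $n\ge1$ and every sequence. If $T$ takes values in
$\{-M,\ldots,M\}^d$, the right-hand side is
$\frac d2\ln n+O\bigl(d\,\ln N\,\ln(2dM)\bigr)$ with an absolute constant.
\end{cor}

\paragraph{Intrinsic viewpoint.}
Both $|Ax|$ and $|\det A|$ depend only on $A^\top\!A$. So $\Phi$ is unchanged
if $A$ ranges over all invertible matrices, with $|\det A|$ in \eqref{eq:G}.
Consequently an affine change of $T$ adds a constant to $\Phi$. Replacing
$\nu$ by $e^{v\cdot x}\nu$ subtracts $v\cdot S$ from $\Phi(S)$. Neither
operation changes the predicted distribution, which thus depends only on the
statistical model.

The predictor $\pell$ is $\ptwo$ reweighted by $e^{R(S_t+y)}$. In
\cite{Oll15}, a weight on SNML encodes the density of a prior with respect to
the Jeffreys prior. Here the weight depends on the sample size as well as on
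the estimate. In the setting of Theorem~\ref{thm:main}(iii) it becomes
constant, so that only the Jeffreys prior remains.

The second identity in \eqref{eq:kkt} is a decomposition of the identity of
the kind found by John \cite{Joh48} and Lewis \cite{Lew78}. It provides
curvature in every direction, measured in the metric of the ellipsoid. In the
proof below, it does the work usually done by the assumption that the Fisher
metric varies slowly.

\paragraph{Proofs.}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $\hat u=\nabla F(S)$, so that $e^{\hat u\cdot x}=t\,p_\theta(x)$. Apply
$e^s\ge1+s$ to $s=(u-\hat u)\cdot x+\chi(|Ax|)$. This gives
\[
\int e^{u\cdot x+\chi(|Ax|)}\dd\nu\ge
t+(u-\hat u)\cdot S+t\,\E_\theta\,\chi(|AX|),
\]
which is \eqref{eq:dual}, since $F(S)=\hat u\cdot S-t$.

By \eqref{eq:chi}, if $G_S(u,A)$ is finite, then the ellipsoid
$\{u+Av:|v|\le1\}$ lies in the open convex set
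$\R\times\Theta=\{\Lambda<\infty\}$. Conversely, suppose that it lies in this
set. Then a neighborhood of it lies in a polytope with vertices
$u_i\in\R\times\Theta$. For some $c>0$, the integrand in \eqref{eq:G} is
therefore at most $e^{-c|x|}\sum_ie^{u_i\cdot x}$, locally uniformly in
$(u,A)$. So $G_S$ is finite on a nonempty open set, on which we may
differentiate under the integral.

The support of $\nu$ spans $\R^D$, so $A\mapsto\E_\theta|AX|$ is a norm. By
\eqref{eq:dual} and \eqref{eq:chi}, on a superlevel set of $G_S$ the matrix
$A$ stays in a compact set of positive definite matrices. Then $u$ stays
bounded too. Indeed $G_S\le u\cdot S-\Lambda(u)+k\ln\det A$, and a closed
concave function with a unique maximizer has bounded superlevel sets. By
Fatou's lemma $G_S$ is upper semicontinuous, so its supremum is attained.

Differentiating in $u$ gives the first identity in \eqref{eq:kkt}. Its first
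coordinate says that $\lambda$ has mass $t$. As noted above, $A_0$ is also
optimal among all invertible matrices. Differentiating along $(I+E)A_0$, with
$E$ symmetric, gives the second identity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Take $(u_0,A_0)$ and $\lambda$ from Proposition~\ref{prop:opt}. Use $A_0x$ as
the new coordinate, still written $x$. Then
\begin{equation}\label{eq:john}
\int\gamma(x)\,xx^\top\dd\lambda=kI.
\end{equation}
For $v\in\R^D$ and $B=I+E$ symmetric positive definite, let
\[
\Delta(v,B):=\Phi(S)-G_S(u_0+A_0v,BA_0)\in[0,\infty].
\]
For any $y\in\R^D$ let
\[
g(y):=\sup_{v,B}\{v\cdot y-\Delta(v,B)\}\ge0.
\]
The left-hand side of \eqref{eq:step} equals
$\int e^{g(y)-\chi(|y|)}\dd\lambda(y)$. Since $\lambda$ has mass $t$, we must
prove that
\begin{equation}\label{eq:goal}
\int\bigl(e^{g(y)-\chi(|y|)}-1\bigr)\dd\lambda(y)\le\frac D2.
\end{equation}

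\emph{Step 1: a formula for $\Delta$.} Put
\[
s(x):=v\cdot x+\chi(|Bx|)-\chi(|x|),\qquad
z(x):=v\cdot x+\gamma(x)\,x^\top\!Ex.
\]
Convexity of $B\mapsto\chi(|Bx|)$ gives $s\ge z$. Let $f(z):=e^z-1-z$ and
$h(E):=\Tr E-\ln\det(I+E)$; both are nonnegative. By the first identity in
\eqref{eq:kkt}, $\Delta=\int(e^s-1-v\cdot x)\dd\lambda-k\ln\det B$. By
\eqref{eq:john}, this equals $\int(e^s-1-z)\dd\lambda+kh(E)$. Hence
\begin{equation}\label{eq:Delta}
\Delta\ge\int f(z)\dd\lambda+kh(E)
\qquad\text{and}\qquad
\Delta\ge\int f(s)\dd\lambda+kh(E).
\end{equation}

\emph{Step 2: a quadratic bound on $g$.} Let $U:=\{x:|x|\le2\eps\}$. Define
$\omega:=1$ on $U$ and $\omega:=\gamma/4$ outside $U$. Set
\[
H:=\int\omega(x)\,xx^\top\dd\lambda,\qquad \ell(y):=y^\top H^{-1}y,
\]
and let $K$ be the smallest eigenvalue of $H$. Since $\omega\ge\gamma/4$
everywhere, \eqref{eq:john} gives $K\ge k/4$. We claim that
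\begin{equation}\label{eq:gain}
g(y)\le\Bigl(\frac12+\frac{\eps|y|}K+\frac{4\eps^2k}K\Bigr)\ell(y)
\le\ell(y)\le\frac{|y|^2}K
\qquad\text{for }|y|\le2K.
\end{equation}
The last two inequalities are immediate from $\eps\le1/10$ and $k\le4K$.

For the first one, put $\xi:=H^{-1}y$, so that $|\xi|\le|y|/K\le2$ and
$|\xi|^2\le\ell(y)/K$. Let
\[
\tau(x):=\omega(x)\,x\cdot\xi,\qquad
M:=\int\tau\gamma\,xx^\top\dd\lambda.
\]
Since $\omega(x)|x|\le1/4$, we have $|\tau|\le1/2$. By \eqref{eq:john}, the
eigenvalues of $M/k$ then lie in $[-1/2,1/2]$. Moreover
$\int\tau x\dd\lambda=y$, so that
$v\cdot y=\int\tau z\dd\lambda-\Tr(EM)$. Subtract the first bound in
\eqref{eq:Delta}, and maximize separately over each value $z(x)$ and over
$E$. The maximizers are $z=\ln(1+\tau)$ and $I+E=(I+M/k)^{-1}$, and we get
\[
g(y)\le\int\bigl((1+\tau)\ln(1+\tau)-\tau\bigr)\dd\lambda+kh(M/k).
\]
By its power series, the integrand is at most $\tau^2(1+|\tau|)/2$. Since
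$r-\ln(1+r)\le r^2$ for $r\ge-1/2$, we have $kh(M/k)\le\Tr(M^2)/k$. By
Cauchy--Schwarz and \eqref{eq:john},
\[
\Tr(M^2)=\int\tau\gamma\,x^\top\!Mx\dd\lambda
\le\Bigl(\int\tau^2\gamma|x|^2\dd\lambda\Bigr)^{1/2}
\bigl(k\Tr(M^2)\bigr)^{1/2}.
\]
Therefore
\[
g(y)\le\int\tau^2\Bigl(\frac{1+|\tau|}2+\gamma|x|^2\Bigr)\dd\lambda.
\]
Outside $U$, by \eqref{eq:chi}, the integrand is at most
\[
\omega\,(x\cdot\xi)^2\cdot\frac\gamma4\Bigl(\frac34+\gamma|x|^2\Bigr)
\le\frac12\,\omega\,(x\cdot\xi)^2.
\]
On $U$ it is at most
$(\frac12+\eps|\xi|)(x\cdot\xi)^2+4\eps^2\gamma\,(x\cdot\xi)^2$. Integrating
gives $g(y)\le(\frac12+\eps|\xi|)\ell(y)+4\eps^2k|\xi|^2$, which proves
\eqref{eq:gain}.

\emph{Step 3: outcomes with $|y|\le2\eps$.} For $y\in U$ we have
$0\le g\le\ell\le4\eps^2/K\le1$. So \eqref{eq:gain} gives
\[
e^g-1\le g+g^2
\le\Bigl(\frac12+\frac{(4k+6)\eps^2}K\Bigr)\ell
\le\Bigl(\frac12+\frac{5k\eps^2}K\Bigr)\ell.
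\]
On $U$ we also have $1-e^{-\chi}\ge\chi/2=(\chi')^2/4$. Since $g\ge0$, it
follows that $e^{g-\chi}-1\le(e^g-1)-(\chi')^2/4$. Now
$\int\omega\ell\dd\lambda=\Tr(H^{-1}H)=D$ and $5D\eps^2\le1/20$. Hence
\begin{equation}\label{eq:near0}
\int_U(e^{g-\chi}-1)\dd\lambda\le
\frac D2+\frac k{20K}
-\frac12\int_{U^c}\omega\ell\dd\lambda-\frac14\int_U(\chi')^2\dd\lambda.
\end{equation}

The last two integrals cannot both be small. Let $\zeta$ be a unit
eigenvector of $H$ for the eigenvalue $K$, and put
$a:=\int_U\gamma\,(x\cdot\zeta)^2\dd\lambda$. Since
$\ell(x)\ge(x\cdot\zeta)^2/K$, identity \eqref{eq:john} gives
\[
\int_{U^c}\omega\ell\dd\lambda\ge\frac{k-a}{4K}.
\]
Since $\gamma\,|x\cdot\zeta|\le\chi'(|x|)$, Cauchy--Schwarz gives
\[
a^2\le\int_U(\chi')^2\dd\lambda\;\int_U(x\cdot\zeta)^2\dd\lambda
\le K\int_U(\chi')^2\dd\lambda.
\]
So the amount subtracted in \eqref{eq:near0} is at least
$(k-a+2a^2)/(8K)$. This is at least $(k-\frac18)/(8K)\ge k/(10K)$, and we
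obtain
\begin{equation}\label{eq:near}
\int_U(e^{g-\chi}-1)\dd\lambda\le\frac D2-\frac k{20K}.
\end{equation}

\emph{Step 4: outcomes with $2\eps<|y|\le2$.} Here $|y|-\eps\ge|y|/2$, so
$\chi(|y|)\ge|y|^2/8\ge g(y)$ by \eqref{eq:gain}. The integrand of
\eqref{eq:goal} is nonpositive.

\emph{Step 5: outcomes with $|y|>2$.} Here $\chi(|y|)\ge|y|/2$. Thus every
pair $(v,B)$ with $|v|\le1/2$ satisfies $v\cdot y-\Delta-\chi(|y|)\le0$. If
$|v|>1/2$, apply \eqref{eq:gain} at the point $Kv/(4|v|)$. By the definition
of $g$,
\begin{equation}\label{eq:far0}
\Delta(v,B)\ge\frac{K|v|}4-\frac K{16}\ge\frac{K|v|}8>\frac K{16}
\ge\frac k{64}\ge20.
\end{equation}
For an integer $j$, let $\mathcal P_j$ be the set of pairs with $|v|>1/2$ and
$j-1\le\Delta(v,B)<j$. It is empty unless $j>K/16$. We claim that there is a
function $\varphi_j\ge0$ with $\int\varphi_j\dd\lambda\le je^{j/2}$ such that
\begin{equation}\label{eq:envelope}
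e^{v\cdot y-\chi(|y|)}\le2e\,\bigl(1+\varphi_j(y)\bigr)
\end{equation}
for all $(v,B)\in\mathcal P_j$ and all $y$ in the support of $\lambda$. We use
the elementary bound $e^s\le2+2f(s)$.

Suppose first that $\nu$ is carried by $N\le e^{k/128}$ points. We have
$v\cdot y-\chi(|y|)\le s(y)$, and $f(s(y))\le j/\lambda(\{y\})$ by
\eqref{eq:Delta}. So $\varphi_j(y):=j/\lambda(\{y\})$ works, because
$j>k/64$ implies $N\le e^{j/2}$.

Suppose now that $k\ge350D$. On $\mathcal P_j$ we have $|v|\le32j/k$ by
\eqref{eq:far0}. We also have $h(E)\le j/k$, so every eigenvalue of $B$ is at
least $\rho:=e^{-1-j/k}$. Choose a maximal family of pairs
$(v_i,B_i)\in\mathcal P_j$ such that the $v_i$ are at mutual distance greater
than $\rho$. By comparing volumes of balls, its size is at most
\[
\Bigl(1+\frac{64j}{k\rho}\Bigr)^D
\le\Bigl(1+174\,\frac jk\,e^{j/k}\Bigr)^D\le e^{175Dj/k}\le e^{j/2}.
\]
Let $s_i$ be the function $s$ of the pair $(v_i,B_i)$. For any
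$(v,B)\in\mathcal P_j$ there is an $i$ with $|v-v_i|\le\rho$, and then
\[
v\cdot y\le v_i\cdot y+|B_iy|\le v_i\cdot y+\chi(|B_iy|)+1.
\]
That is, $v\cdot y-\chi(|y|)\le s_i(y)+1$. So $\varphi_j:=\sum_if(s_i)$ works,
because each term has integral at most $j$ by \eqref{eq:Delta}. This proves
the claim.

On $\mathcal P_j$ we have $e^{-\Delta}\le e^{1-j}$, and $2e^{2-j}\le1$. Taking
the supremum over all pairs, \eqref{eq:envelope} gives, for $|y|>2$,
\[
e^{g(y)-\chi(|y|)}\le1+2e^2\sum_{j>K/16}e^{-j}\varphi_j(y).
\]
Every index in this sum satisfies $16j/K>1$ and $j>20$. Therefore
\begin{align*}
\int_{|y|>2}(e^{g-\chi}-1)\dd\lambda
&\le\frac{32e^2}K\sum_{j>20}j^2e^{-j/2}
\le\frac{32e^2}K\int_{20}^\infty r^2e^{-r/2}\dd r\\
&=\frac{32\cdot976\,e^{-8}}K<\frac{11}K<\frac k{20K}.
\end{align*}
Together with \eqref{eq:near} and Step 4, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:R}]
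Put $r:=\E_\theta|AX|$. Hadamard's inequality and independence give
$W(\theta)\det A\le r^D$. By \eqref{eq:chi} and $t\ge1$, we have
$t\,\E_\theta\,\chi(|AX|)\ge r-1$. So \eqref{eq:dual} yields
\[
G_S(u,A)-F(S)\le1-r+kD\ln r-k\ln W(\theta).
\]
The right-hand side is largest at $r=kD$. This is \eqref{eq:Rup}.

For the lower bounds, take $u=\nabla F(S)$. For every invertible $A$,
\begin{equation}\label{eq:trial}
R(S)\ge-t\,\E_\theta\bigl(e^{\chi(|AX|)}-1\bigr)+k\ln|\det A|.
\end{equation}
Suppose that $\E_\theta e^{|A'X|}\le2$, and set $A:=(\eps/\ln2t)A'$. Since
$\eps\le\ln2t$, \eqref{eq:chi} gives $\chi(|Ax|)\le(|A'x|-\ln2t)_+$. Hence
$e^{\chi(|Ax|)}-1\le e^{|A'x|}/(2t)$, and the first term in \eqref{eq:trial}
is at least $-1$. Since $\eps\ge1/(10D)$, this proves \eqref{eq:Rlow2}.

If $T$ is bounded, let $Y$ be a matrix with columns in the support of $\nu$
and $|\det Y|=W_{\max}$. By Cramer's rule, for $x$ in the support, the entries
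of $Y^{-1}x$ lie in $[-1,1]$. So $A:=Y^{-1}/(10D)$ satisfies $|Ax|\le\eps$ on
the support. The first term in \eqref{eq:trial} vanishes, which proves
\eqref{eq:Rlow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $t\ge m$ and $y\in C$, both $S_t$ and $S_t+y$ lie in $\cone$, where the
convex function $\Phi$ is finite. By Proposition~\ref{prop:step}, $\pell$ is
well defined and
\[
-\ln\pell(x_{t+1}|x_{1:t})\le\Phi(S_t)-\Phi(S_{t+1})+\ln(t+D/2).
\]
Sum over $t$ and use \eqref{eq:F}. Since $t\ln t-t$ is a primitive of $\ln t$,
\[
\Reg_{m,n}(\pell)\le R(S_m)-R(S_n)+\sum_{t=m}^{n-1}c_t,
\qquad c_t:=\int_t^{t+1}\ln\frac{t+D/2}r\dd r.
\]
For $t\ge1$, the inequality $\ln w\le w-1$ gives
\begin{equation}\label{eq:ct}
c_t\le\Bigl(t+\frac12+\frac d2\Bigr)\ln\frac{t+1}t-1
\le\frac d2\ln\frac{t+1}t+\frac1{12t(t+1)}.
\end{equation}
The second step uses
$(t+\frac12)\ln\frac{t+1}t-1=\sum_{i\ge1}(2t+1)^{-2i}/(2i+1)$. Thus
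$\sum c_t\le\frac d2\ln\frac nm+\frac1{12}$. Bound $R(S_m)$ by \eqref{eq:Rup},
and $R(S_n)$ by \eqref{eq:Rlow} or \eqref{eq:Rlow2}. The term $-kD$ in
\eqref{eq:Rup} absorbs the constants, which add up to at most $25/12$. This
proves (i) and (ii).

For (iii), let $S\in\cone$ have first coordinate $t\to\infty$, with $S/t$ in a
fixed compact subset of the relative interior of $C$. All estimates below are
uniform in such $S$. Let $\theta$ and $(u_0,A_0)$ be as in
Proposition~\ref{prop:opt}. Put
\[
\|A\|:=\max_{x\in\operatorname{supp}\nu}|Ax|,\qquad
R_\infty:=\max_{\|A\|\le\eps}k\ln\det A,\qquad
\eta:=kD\ln\frac{\|A_0\|}\eps.
\]
By \eqref{eq:trial}, $\Phi(S)\ge F(S)+R_\infty$. By scaling,
$k\ln\det A_0\le R_\infty+\eta$. Compare these first with \eqref{eq:dual}, and
then with \eqref{eq:G}, using $u_0\cdot S-\Lambda(u_0)\le F(S)$. We get
\begin{equation}\label{eq:eta}
t\,\E_\theta\,\chi(|A_0X|)\le\eta,\qquad
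\int e^{u_0\cdot x}\bigl(e^{\chi(|A_0x|)}-1\bigr)\dd\nu\le\eta.
\end{equation}
In particular $\|A_0\|\ge\eps$.

Fix $\delta>0$. On symmetric matrices with $\|A\|=\eps+\delta$, the function
$\E_\theta\,\chi(|AX|)$ is positive and continuous in $(\theta,A)$. By
compactness and convexity, there is a $c>0$ such that it is at least $c\|A\|$
whenever $\|A\|\ge\eps+\delta$. The first bound in \eqref{eq:eta} then forces
$\|A_0\|<\eps+\delta$ for large $t$. So $\eta\to0$. On a finite alphabet, for
large $t$ the same bound gives $t(\|A_0\|-\eps)^2=O(\|A_0\|-\eps)$, so
$\eta=O(1/t)$.

By \eqref{eq:kkt} and the second bound in \eqref{eq:eta},
$\nabla\Lambda(u_0)=S+O(\eta)$. The Hessian of $F$ is homogeneous of degree
$-1$, so $u_0=\nabla F(S)+O(\eta/t)$. Now $u_0$ is a subgradient of $\Phi$ at
$S$. Integrate this estimate along the segment from $S_t$ to $S_t+y$, and
expand $F$. With $\hat u:=\nabla F(S_t)$,
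\[
\Phi(S_t+y)-\Phi(S_t)
=\hat u\cdot y+\tfrac12\,y^\top\nabla^2\Lambda(\hat u)^{-1}y+o(1/t),
\]
and the remainder is $O(1/t^2)$ on a finite alphabet. Here
$e^{\hat u\cdot y}=t\,p_{\thetaML_t}(y)$ and
$\nabla^2\Lambda(\hat u)=t\,\E\,XX^\top$ under $p_{\thetaML_t}$. Block
inversion gives
$y^\top(\E\,XX^\top)^{-1}y=1+\|\partial_\theta\ln p_\theta(y)\|_F^2$, whose
mean is $1+d$. Exponentiating and normalizing proves \eqref{eq:jeffreys}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Let $V$ be the linear span of $x_1,\ldots,x_t$. Use as a basis of $V$ those
observations that increased its dimension. Define $F^V$ and $\Phi^V$ in this
basis, with $\nu$ restricted to $V$ and with the same $k$ and
$\eps=1/(10\sqrt D)$. For $t=0$ put $\Phi^V:=0$. Write $w_y:=\nu(\{y\})$. Give
the symbol $y$ the mass
\begin{equation}\label{eq:escape}
\frac1{t+D/2}\times
\begin{cases}
w_y\,e^{\Phi^V(S_t+y)-\Phi^V(S_t)}&\text{if }y\in V,\\
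1/(2N)&\text{if }y\notin V,
\end{cases}
\end{equation}
and normalize to get $q$.

For $t\ge1$, the vector $S_t$ is a positive combination of symbols that span
$V$, so Proposition~\ref{prop:step} applies in $V$. The second case occurs
only if $\dim V\le D-1$. Hence the masses \eqref{eq:escape} sum to at most
$1$, and normalizing can only increase them.

Suppose that $y\notin V$ is observed, and let $V':=V\oplus\R y$. Given $(u,A)$
on $V'$, restrict to $V$ the linear form $u$ and the norm $x\mapsto|Ax|$. The
determinant of $A$ is at most $\sigma:=|Ay|$ times that of the restricted
norm. Dropping from \eqref{eq:G} all symbols outside $V$ except $y$, we obtain
\begin{align*}
\Phi^{V'}(S_t+y)-\Phi^V(S_t)
&\le\sup_{r\in\R,\,\sigma>0}
\bigl\{r-w_ye^{r+\chi(\sigma)}+k\ln\sigma\bigr\}\\
&\le-\ln w_y+\sup_{\sigma>0}\{k\ln\sigma-\sigma\}
=-\ln w_y+k\ln k-k.
\end{align*}
Since $2N\le e^k$, it follows that
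$1/(2N)\ge k^{-k}w_y\,e^{\Phi^{V'}(S_t+y)-\Phi^V(S_t)}$. There are at most $D$
such steps. So, with $V$ the final span, the density of $x_{1:n}$ satisfies
\[
-\ln q(x_{1:n})\le-\Phi^V(S_n)+kD\ln k+\sum_{t=0}^{n-1}\ln(t+D/2).
\]

In the chosen basis, any determinant of symbols of $V$ is at most
$W_{\max}/W_{\min}$ in absolute value. To see this, complete these symbols and
the basis by the same symbols outside $V$. The choice of $A$ made for
\eqref{eq:Rlow} therefore gives
\[
\Phi^V(S_n)\ge F^V(S_n)-kD\ln(10D)-k\ln(W_{\max}/W_{\min}).
\]
Removing symbols decreases $\Lambda$, so $F^V(S_n)\ge F(S_n)=L_n+n\ln n-n$.
Finally use \eqref{eq:ct} and $c_0=1+\ln(D/2)$. Since
$c_0+\frac1{12}\le kD\ln D$, the first claim follows.

For integer statistics, $W_{\min}\ge1$ and $N\le(2M+1)^d$. Hadamard's
inequality gives $W_{\max}\le(2M\sqrt d)^d$. This proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
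Write the statistic as $T=(r,z)\in\R\times\R^4$. The sample space is the union
of the segment $\{(r,0):0\le r\le1\}$ and the sphere $\{(1,z):|z|=1\}$. Let
$\nu$ be Lebesgue measure on the segment plus the uniform probability on the
sphere. For $\theta=(-a,b)$, the normalizing constant is
\[
Z(a,b)=\int_0^1e^{-ar}\dd r+e^{-a}\,\E\,e^{b\cdot z},
\]
with $z$ uniform on the sphere. A coordinate of $z$ has density
$\frac2\pi\sqrt{1-z_1^2}$, so $\E\,e^{b\cdot z}=O(e^{|b|}|b|^{-3/2})$.

Let $x_1:=(\frac12,0)$, which is interior to the convex hull of the sample
space. Let $x_t:=(0,0)$ for $t\ge2$. By symmetry, $\thetaML_t=(-a_t,0)$. As
$a\to\infty$, we have $Z(a,0)=1/a$, and $r$ has mean $1/a$ and variance
$1/a^2$, up to exponentially small errors. Hence $a_t=2t+o(1)$, and
\begin{equation}\label{eq:ex}
\pML(x_{t+1}|x_{1:t})=2t\,(1+o(1)),\qquad
L_n=n\ln2n-n+o(n).
\end{equation}
In particular $L_n=\sum_{t=1}^{n-1}\ln2t+o(n)$.

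The unnormalized densities of $\pone$ and $\ptwo$ are
\[
n_1(y):=p_{\theta^{+y}}(y),\qquad
n_2(y):=e^{-L_t}\sup_\theta p_\theta(x_{1:t})\,p_\theta(y),
\]
and $n_2\le n_1$. Let $y=(1,z)$ lie on the sphere. Take $\theta=(-a,b)$ with
$a=a_t$ and $b=(a-\frac12\ln a)z$. Then $Z(a,b)=1/a+O(1/a^2)$. So for some
$c>0$ and all large $t$,
\[
e^{-L_t}p_\theta(x_{1:t})=\Bigl(\frac{Z(a,0)}{Z(a,b)}\Bigr)^t\ge c,
\qquad
p_\theta(y)=\frac{a^{-1/2}}{Z(a,b)}\ge c\sqrt t.
\]
Both normalizing constants are therefore at least $c^2\sqrt t$. At the outcome
actually observed, $n_2\le n_1=2t(1+o(1))$. So both SNML predictors give this
outcome a density $O(\sqrt t)$. By \eqref{eq:ex}, their regret is at least
$\frac12n\ln n-O(n)$. The mixture $\frac12(\pML+\pone)$ gives it the density
$t(1+o(1))$, and its regret is $n\ln2+o(n)$.

For $\pML$ and $\pflat$, change the last observation to $x_n:=(\frac12,0)$.
Then $L_n=n\ln n-n+o(n)$. At $b=0$ the Fisher matrix is block diagonal, so the
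squared Fisher norm of the score is $O(1)$ at $(0,0)$ and $O(t^2)$ at
$(\frac12,0)$. Both predictors thus give the density $2t(1+o(1))$ to each
intermediate observation, and the density $e^{-n+O(\ln n)}$ to the last one.
Their regret is $(1-\ln2)n+o(n)$.
\end{proof}

\end{document}
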